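# Finite-Dimensional Minkowski Duality for Systems of Linear Second Order Inequalities

Claude

*Autonomous unpublished manuscript*

Abstract convexity represents the functions of a class as suprema of elementary functions. We determine when finitely many parameters locally suffice for the elementary functions, for any class defined by a smooth, compactly indexed system of linear degenerate elliptic inequalities in $n$ variables, each of second order. On the open dense set where the rank of the system is locally constant, there is a dichotomy. If the system is an integrable Hessian inequality along a foliation, then $n+2$ parameters suffice, and on each leaf all its solutions become convex after one change of variables and values. Otherwise every generating family has infinite covering dimension and infinite Vapnik–Chervonenkis dimension. We deduce an axiomatic characterization of convexity along a subspace, and we show that the quasiconvex functions of Morrey have no finite-dimensional generator.

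*Keywords:* Abstract convexity, Minkowski duality, supremal generators, viscosity solutions, Frobenius theorem, rank-one convexity.

*2020 Mathematics Subject Classification:* 52A01, 26B25, 35J70, 49L25

## 1. Introduction

Convex duality rests on two facts. A convex function is the supremum of its affine minorants, and an affine function of $n$ variables is given by $n+1$ numbers. Abstract convexity keeps the first fact and replaces the affine functions by an arbitrary set $H$ (see [11, 18]). Rubinov, Glover and Jeyakumar [19] showed that this is enough for a Farkas lemma: when $H$ is conic, an implication between $H$-convex inequalities is equivalent to an inclusion between subsets of $H$.

The usefulness of such a condition depends on the second fact. Every class generates itself, and little is gained unless $H$ is much smaller than the class. The three questions that close [19] all seek verifiable dual conditions for particular sets $H$ with finitely many parameters. A more basic question lies behind them. Which classes of functions have a finite-dimensional $H$, and how far from ordinary convexity can they be?

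We answer this locally for classes defined by systems of linear inequalities

$$\operatorname{tr}(a_iD^2f)+b_i\cdot Df+c_if+d_i\ge 0\qquad(i\in I).$$

The index set is compact, the coefficients are smooth, and the matrices $a_i(x)$ are positive semidefinite and nonzero. This is the usual form of a local notion of convexity that is stable under maxima and averages (see [7, 8]). It includes convex, separately convex, rank-one convex, subharmonic, plurisubharmonic and horizontally convex functions, as well as functions convex along rays. First order side conditions, such as monotonicity, are not covered.

We work on the open dense set where the span of the ranges of the $a_i$ has locally constant dimension. There, a finite-dimensional $H$ exists locally if and only if the system reduces to a single inequality $D_y^2f\ge A(y,z,f,D_yf)$ along the leaves $z=\text{const}$ of a foliation, with $A$ satisfying the Frobenius condition. In that case $n+2$ parameters suffice. Moreover, on each leaf the whole class lies inside a copy of the ordinary convex functions. Thus, within this setting, a finite-dimensional duality always conceals a linear structure.

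Earlier work on supremal generators constructs them for particular classes and relates them to Korovkin's theorem [11, 18]. Harvey and Lawson [7] study, for constant coefficients, the functions $f$ such that both $f$ and $-f$ are solutions. When these form an infinite-dimensional space, as the harmonic functions do, a negative answer is to be expected. For separate or rank-one convexity they form a finite-dimensional space, and another argument is needed.

The closest results come from optimal transport. Trudinger [22] and Loeper and Trudinger [13] start from a nondegenerate family with $n+1$ parameters, derive an inequality $D^2f\ge A(x,f,Df)$, and give conditions for local supports to be global. Figalli, Kim and McCann [5, 6] determine when the resulting class is convex and find coordinates in which its members are convex. Our Section 5 adapts these ideas to Lipschitz $A$ and to foliations. The main contribution is the converse, in which nothing is assumed about the form of $H$ or the number of its parameters. We know of no earlier classification of this kind.

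Section 2 defines the dimension of a generator and gives a lower bound for it. Section 3 introduces the systems, with examples. Section 4 states the classification and proves its negative half, and Section 5 proves the positive half. Section 6 treats special cases, among them translation invariant cones given by axioms alone. Section 7 applies the method to the calculus of variations. We end with open questions.

## 2. Supremal Generators and Their Dimension

Let $U\subseteq\mathbb R^n$ be open and let $H$ be a set of real valued functions on $U$. As in [19], a function is *$H$-convex* if it is the pointwise supremum of a subset of $H$.

**Definition 2.1.** Let $F$ be a set of continuous functions on $U$. We call $H$ a *generator* of $F$ if the $H$-convex and the $F$-convex functions coincide. Equivalently, every $f\in F$ is $H$-convex and every $h\in H$ is $F$-convex.

Let $\mathrm{USC}(U)$ be the set of upper semicontinuous functions $U\to[-\infty,\infty)$, with the topology of hypo-convergence (see [17, Chapter 7]). This is the topology defined by the functionals

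$$\ell_\chi(h)=\sup_U\chi e^h,\qquad 0\le\chi\in C_c(U),$$

and countably many of them suffice. For continuous $g$, the set $\{h\le g\}$ is compact. A function that is locally bounded above is identified with its upper semicontinuous envelope, which has the same values $\ell_\chi$.

**Definition 2.2.** Let $\overline H$ be the closure in $\mathrm{USC}(U)$ of the set of members of $H$ that are locally bounded above. We write $\dim H$ for the covering dimension of $\overline H$.

We write $\operatorname{vc}H$ for the supremum of the $m$ for which there are points $\zeta_1,\dots,\zeta_m$ and numbers $s_1,\dots,s_m$ such that every $\sigma\in\{\pm1\}^m$ is the sign vector of $(h(\zeta_j)-s_j)_j$ for some $h\in H$.

The closure is needed in the first definition, since generators can be countable. The second quantity, the Vapnik–Chervonenkis dimension, involves no topology. It is finite for every subset of a finite-dimensional vector space and for every semialgebraic family [12]. The following result bounds both quantities from below.

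**Proposition 2.3.** *Let $F$ be a convex set of continuous functions on $U$. Suppose there are a point $x_0\in U$, nonempty compact sets $K_1,\dots,K_m\subset U$, numbers $\varepsilon,\delta>0$, and an affine map $t\mapsto f_t$ from $[-1,1]^m$ to $F$ such that:*

(A) *$|f_t-f_0-\varepsilon t_j|<\varepsilon/4$ on $K_j$, for all $t$ and $j$;*

(B) *if $g\in F$, $g\le f_0$ and $g(x_0)\ge f_0(x_0)-\delta$, then $\min_{K_j}(f_0-g)<2^{-m-2}\varepsilon$ for all $j$.*

*Then $\operatorname{vc}H\ge m$ and $\dim H\ge m$ for every generator $H$ of $F$.*

**Proof.** For each $\sigma\in\{\pm1\}^m$ choose $h_\sigma\in H$ and $g_\sigma\in F$ with
$$g_\sigma\le h_\sigma\le f_\sigma,\qquad g_\sigma(x_0)\ge f_\sigma(x_0)-\delta .$$
Apply (B) to the mean of the $g_\sigma$. This gives $\zeta_j\in K_j$ at which the $2^m$ nonnegative numbers $f_\sigma-g_\sigma$ have sum less than $\varepsilon/4$. By (A), $h_\sigma(\zeta_j)-f_0(\zeta_j)$ has sign $\sigma_j$. Hence $\operatorname{vc}H\ge m$.

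For the second bound we map a cube continuously into $\overline H$. Let $\hat f=\max_\sigma f_\sigma$. Choose functionals $\ell_1,\ell_2,\dots$ that define the topology, scaled so that $\sum\ell_k(\hat f)^2<\infty$. For $h,h'\le\hat f$ put
$$\Phi(h)=\sum\ell_k(h)^2,\qquad d(h,h')^2=\sum(\ell_k(h)-\ell_k(h'))^2 .$$
Then $d$ metrizes the compact set $\{h\le \hat f\}$. For $\pi=(t,s)\in(-1,1)^m\times(0,\delta)$ let
$$G(\pi)=\{g\in F: g\le f_t,\ g(x_0)\ge f_t(x_0)-s\},\qquad \mu(\pi)=\inf_{G(\pi)}\Phi .$$
The graph of $G$ is convex, and each $\ell_k$ is nonnegative, convex and increasing. So $\mu$ is finite and convex, and therefore continuous. For $g\in G(\pi)$ and $g'\in G(\pi')$, evaluating $\Phi$ at $(g+g')/2$ gives
$$d(g,g')^2\le2\Phi(g)+2\Phi(g')-4\mu\big(\tfrac{\pi+\pi'}2\big).$$
Consequently there is $u_\pi\in\mathrm{USC}(U)$, continuous in $\pi$, such that $g_\nu\to u_\pi$ whenever $g_\nu\in G(\pi_\nu)$, $\pi_\nu\to\pi$ and $\Phi(g_\nu)\to\mu(\pi)$.

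Take a minimizing sequence $g_\nu\in G(t,s)$. For large $\nu$ choose $h_\nu\in H$ and $g'_\nu\in G(t,s+1/\nu)$ with $g'_\nu\le h_\nu\le g_\nu$. Since $\mu(t,s+1/\nu)\le\Phi(g_\nu')\le\Phi(g_\nu)$, both $g_\nu$ and $g'_\nu$ tend to $u_\pi$. So does $h_\nu$, and therefore $u_\pi\in\overline H$.

Choose $\chi_j\in C_c(U)$ with values in $[0,1]$, equal to $1$ on $K_j$, and supported where the inequality in (A) holds for all $t$. The functional $\tau_j(h)=\sup(h-f_0+\log\chi_j)$ is continuous on $\mathrm{USC}(U)$. If $g\in G(t,s)$, then (B) applies to $(g+f_{-t})/2$, so $f_t-g<\varepsilon/4$ somewhere on $K_j$. Thus $|\tau_j(g)-\varepsilon t_j|\le\varepsilon/2$, and the same holds for $u_{(t,s)}$.

The map $t\mapsto u_{(t,\delta/2)}$ therefore sends the two $j$-th faces of $[-\frac34,\frac34]^m$ into the disjoint closed sets $\{\pm\tau_j\ge\varepsilon/4\}$. In a separable metric space of dimension less than $m$, any $m$ pairs of disjoint closed sets have partitions with empty intersection. Partitions between the opposite faces of an $m$-cube always have a common point (see [9, Chapters III and IV] for both facts). Taking preimages, we conclude that $\dim H\ge m$. □

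## 3. Differential Inequality Systems and Examples

Let $\mathbb S^n$ be the space of symmetric matrices, also viewed as bilinear forms, and let $P$ be its positive semidefinite cone. A *constraint* is a closed set $E$ of jets $(x,r,p,M)\in\mathbb R^n\times\mathbb R\times\mathbb R^n\times\mathbb S^n$ that is stable under adding elements of $P$ to $M$.

Solutions are understood in the viscosity sense [3]. An upper semicontinuous $w$ *solves* $E$ if $(x,w(x),D\phi(x),D^2\phi(x))\in E$ whenever $\phi$ is smooth and $w-\phi$ has a finite local maximum at $x$. This property is local and is preserved by finite maxima. For $C^2$ functions it has its classical meaning.

Let $\Omega\subseteq\mathbb R^n$ be open and let $I$ be a nonempty compact metric space. We consider the system

$$\operatorname{tr}(a_i(x)D^2f)+b_i(x)\cdot Df+c_i(x)f+d_i(x)\ge0\qquad(i\in I).\tag{S}$$

Throughout, the coefficients and all their $x$-derivatives are continuous on $I\times\Omega$, and $0\ne a_i(x)\in P$. These assumptions are preserved by smooth changes of coordinates. In any coordinates we normalize $\operatorname{tr}a_i=1$, and we write $L_if$ for the left side without $d_i$.

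For open $U\Subset\Omega$, let $F(U)$ be the set of uniformly continuous solutions of (S) in $U$. This set is convex by the usual doubling of variables [3, Theorem 3.2 and Example 3.6]. That argument applies because each $a_i^{1/2}$ is locally Lipschitz [20, Theorem 5.2.3].

For the negative results we assume that

$$2\operatorname{diam}(U)\sup_{I\times U}|b_i|+\operatorname{diam}(U)^2\sup_{I\times U}|c_i|\le1.\tag{3.1}$$

This holds for all sufficiently small neighbourhoods of a point. It is no restriction if $b_i=0$ and $c_i=0$.

Let $V(x)$ be the span of the ranges of the $a_i(x)$. Its dimension is lower semicontinuous, so it is locally constant on an open dense set $\Omega_0$. On $\Omega_0$ the distribution $V$ is smooth, since locally it is the range of a finite sum of the $a_i$.

**Definition 3.1.** The system (S) is *flat* on an open subset of $\Omega_0$ if each point of that subset has smooth coordinates $(y,z)\in\mathbb R^k\times\mathbb R^{n-k}$ with the following properties.

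(i) $V=\mathbb R^k\times\{0\}$, and (S) is satisfied by the same jets as
$$D_y^2f\ge A(y,z,f,D_yf),\tag{3.2}$$
where $A(y,z,r,p)\in\mathbb S^k$ is locally Lipschitz.

(ii) For every $z$ and almost every $(y,r,p)$, the following expression is symmetric in $\alpha,\beta,\gamma$:
$$A_{\alpha\beta;\gamma}=\partial_{y_\gamma}A_{\alpha\beta}+p_\gamma\,\partial_rA_{\alpha\beta}+\sum_\mu A_{\mu\gamma}\,\partial_{p_\mu}A_{\alpha\beta}.\tag{3.3}$$

Condition (ii) is the Frobenius condition for the equation $D_y^2h=A(y,z,h,D_yh)$. For the Hessian of a torsion-free connection it says that the curvature vanishes, which explains the name.

**Example 3.2.** Ordinary convexity is flat with $k=n$ and $A=0$. Convexity along rays in the open orthant, which occurs in [19, Example 3.6], is flat with $k=1$, $y=|x|$ and $A=0$.

**Example 3.3.** The inequalities $D^2f(\xi,\xi)\ge\sum\sigma_\alpha\xi_\alpha^2\partial_\alpha f$, where $|\xi|=1$ and $\sigma\in\{\pm1\}^n$, form a flat system with $A=\operatorname{diag}(|p_1|,\dots,|p_n|)$. Thus $A$ need not be linear or differentiable.

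**Example 3.4.** Flatness can fail in four ways.

1. Separate convexity, $\partial_1^2f\ge0$ and $\partial_2^2f\ge0$, is not a lower bound on $D^2f|_V$.
2. For convexity along the horizontal lines of the Heisenberg group, $V$ is not involutive.
3. The inequality $\partial_1^2f+\partial_2f\ge0$ involves a derivative transversal to $V$.
4. The inequality $D^2f\ge\operatorname{diag}(x_2,0)$ in the plane violates (ii).

The regularity required of $A$ is automatic.

**Lemma 3.5.** *Let $X_1,\dots,X_k$ be a smooth local frame of $V$, and suppose that (S) is equivalent to $(D^2f(X_\alpha,X_\beta))\ge A(x,f,Df)$. Then $A$ is convex in $\theta=(r,p)$ for the matrix order. Locally in $x,x'$,*
$$|A(x,\theta)-A(x',\theta')|\le C\big(|\theta-\theta'|+(1+|\theta|)|x-x'|\big).\tag{3.4}$$

**Proof.** Write $a_i=\sum\hat a_i^{\alpha\beta}X_\alpha\otimes X_\beta$. Then $A(x,\theta)$ is the least matrix $N$ such that $\operatorname{tr}(\hat a_iN)+b_i\cdot p+c_ir+d_i\ge0$ for all $i$. Convexity follows.

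The traces of the $\hat a_i$ are bounded away from zero, so $A\le C(1+|\theta|)\mathrm{Id}$. Locally some finite sum $\hat a$ of the $\hat a_i$ is positive definite, and $\operatorname{tr}(\hat aA)\ge-C(1+|\theta|)$. Hence $|A|\le C(1+|\theta|)$.

Now add to $A(x,\theta)$ the identity multiplied by the right side of (3.4), with $C$ large. The result satisfies the inequalities at $(x',\theta')$, so it dominates $A(x',\theta')$. Exchanging the two points completes the proof. □

## 4. The Classification Theorem

**Theorem 4.1.** *Let (S) be a system as in Section 3.*

(i) *Let $U\Subset\Omega$ be open and satisfy (3.1). If (S) is not flat on $U\cap\Omega_0$, then $\dim H=\operatorname{vc}H=\infty$ for every generator $H$ of $F(U)$.*

(ii) *Let (S) be flat near $x_0\in\Omega_0$. Then $x_0$ has arbitrarily small neighbourhoods $U=B\times B'$, products of balls in the coordinates of Definition 3.1, such that $F(U)$ has a generator $H\subseteq F(U)$ with $\dim H\le n+2$.*

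*Moreover, for each $z\in B'$ there are functions $h_0$ and $\varphi_0>0$ on $B$, and a $C^{1,1}$ diffeomorphism $\psi$ of $B$ onto an open subset of $\mathbb R^k$, such that every $f\in F(U)$ satisfies*
$$f(\cdot,z)=h_0+\varphi_0\cdot(G\circ\psi)\tag{4.1}$$
*for some l.s.c. convex function $G$ on $\mathbb R^k$. One can take $h_0=0$ if all $d_i$ vanish, and $\varphi_0=1$ if all $c_i$ vanish.*

In particular, (S) is flat on an open subset of $\Omega_0$ if and only if each point of that subset has arbitrarily small neighbourhoods $U$ for which $F(U)$ has a generator with $\dim H<\infty$.

We prove (i) in this section. The idea is that repeated magnification of a system that is not flat produces a Laplace operator, a heat operator or separate convexity. We first make magnification precise.

Say that constraints $E_\nu$ *converge* to $E$ if every compact set disjoint from $E$ is eventually disjoint from $E_\nu$, and every compact subset of $\operatorname{int}E$ is eventually contained in $E_\nu$. In that case a hypo-limit of solutions of $E_\nu$ solves $E$. Indeed, a strict local maximum of $w-\phi$ is a limit of local maxima of $w_\nu-\phi$, and the values converge.

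Take smooth coordinates $x=(y,z)$ centred at $x_0$, where $z$ may be absent, and restrict (S) to a closed coordinate ball. Let $\Delta_\lambda(y,z)=(\lambda y,\lambda^2z)$, the usual dilation of step two in sub-Riemannian geometry. A substitution

$$f(\Delta_\lambda x)=\phi(x)+\varepsilon w(x),\qquad \phi\in C^\infty(\mathbb R^n),\quad\varepsilon>0,\tag{4.2}$$

turns (S) into a constraint on $w$. We call $E$ a *limit of* (S) *at* $x_0$ if a sequence of these constraints, with $\lambda\to0$, converges to $E$.

If $E$ is such a limit, and substitutions $w=\phi+\varepsilon v$ turn $E$ into constraints converging to $E'$, then $E'$ is also a limit of (S). This follows by a diagonal choice, using compact exhaustions of the interior and the complement of $E'$. We use it without further mention.

**Definition 4.2.** A constraint $E$ is an *obstruction* if for every $m$ there are a bounded open set $D\ni0$, points $\zeta_1,\dots,\zeta_m\in D$, and continuous functions $v_0,\dots,v_m$ on $\mathbb R^n$ such that:

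(O1) $v_l(\zeta_j)=\delta_{lj}$ for $1\le l,j\le m$;

(O2) each $v_0\pm mv_j$ is a locally uniform limit of smooth functions whose jets all lie in $\operatorname{int}E$;

(O3) if $w$ solves $E$ in $D$, $w\le v_0$ and $w(0)=v_0(0)$, then $w(\zeta_j)=v_0(\zeta_j)$ for all $j$.

This notion is invariant under diffeomorphisms of $\mathbb R^n$ that fix $0$.

**Proposition 4.3.** *Let $U$ satisfy (3.1). If some limit of (S) at a point $x_0\in U$ is an obstruction, then $\dim H=\operatorname{vc}H=\infty$ for every generator $H$ of $F(U)$.*

**Proof.** Fix $m$ and the data of Definition 4.2. We first show how to extend local solutions to $U$. In the coordinates used for the limit, put
$$\omega_\lambda=|x|^2+\tau|z|-\lambda^2R,\qquad R>\sup_D(|x|^2+\tau|z|).$$
If $\tau>0$ and a ball $N\Subset U$ about the origin are small enough, then $L_i\omega_\lambda\ge1$ in $N$, in the viscosity sense, for all $i$ and all small $\lambda$. Also $\omega_\lambda<0$ on $\Delta_\lambda\overline D$. The set $\{\omega_\lambda\le\lambda^2\}$ lies in $\Delta_\lambda Q$, where $Q=\{|y|^2+\tau|z|\le R+1\}$.

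Let $f$ be a smooth solution on $\Delta_\lambda Q$. For large $K$, take $\max(f,K\omega_\lambda)$ on $\{\omega_\lambda<\lambda^2\}$ and $K\omega_\lambda$ elsewhere in $N$. This function solves (S) in $N$ and equals $f$ on $\Delta_\lambda\overline D$.

Repeat the construction with $\omega=|x-x_0|^2-\eta^2$ in the original coordinates, where the closed ball of radius $2\eta$ about $x_0$ lies in $N$. By (3.1), $L_i\omega\ge1$ on $U$. For small $\lambda$ we obtain a member of $F(U)$ equal to $f$ on $\Delta_\lambda\overline D$.

Let $E_\nu$ be the rescaled constraints, with parameters $\lambda_\nu,\varepsilon_\nu$. By (O2), along a subsequence there are smooth solutions of $E_\nu$ on $Q$ that tend uniformly to $v_0\pm mv_j$. Undo (4.2) and extend them to functions $f_j^\pm\in F(U)$. Put
$$f_t=\frac1{2m}\sum_j\big((1+t_j)f_j^++(1-t_j)f_j^-\big).$$
After rescaling, $f_t$ tends to $v_0+\sum t_jv_j$, uniformly on $\overline D$ and in $t$.

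Choose closed balls $B_j\subset D$ centred at $\zeta_j$ on which $\sum_{l\ge1}|v_l-\delta_{lj}|<1/8$. We apply Proposition 2.3 with $K_j=\Delta_{\lambda_\nu}B_j$, $\varepsilon=\varepsilon_\nu$ and $\delta=\varepsilon_\nu/\nu$. Condition (A) holds for large $\nu$.

Suppose that (B) fails for all large $\nu$. Rescale the offending functions $g$ and take a hypo-convergent subsequence along which the index $j$ is fixed. The limit $w$ solves the obstruction in $D$ and satisfies
$$w\le v_0,\qquad w(0)=v_0(0),\qquad w(\zeta_j)\le v_0(\zeta_j)-2^{-m-2}.$$
This contradicts (O3). So Proposition 2.3 applies, and $m$ was arbitrary. □

We need two kinds of obstruction. The first uses Hopf's argument for the propagation of maxima, as in Bony [1]. The second uses a staircase of the type found in [2].

**Lemma 4.4.** *For $n\ge2$ the following constraints are obstructions.*

(a) *$Lw\ge0$, where $L=\operatorname{tr}(aD^2)+b\cdot D$ has smooth coefficients on $\mathbb R^n$, $a\ge e_1\otimes e_1$, and $L$ acts on functions of $(x_1,x_2)$ as $\partial_1^2+\partial_2^2$ or as $\partial_1^2+\partial_2$.*

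(b) *$\partial_1^2w\ge0$ and $\partial_2^2w\ge0$.*

**Proof.** (a) Let $\zeta_j=je_1$, $v_0=0$ and $D=\{|x|<2m+1\}$. Every polynomial in $x_1$ extends to a polynomial in $(x_1,x_2)$ annihilated by $L$. Extending the Lagrange polynomials gives (O1), and adding $\eta x_1^2$ gives (O2).

Let $w$ be as in (O3), and suppose $w(\zeta_j)<0$. Put $q=(x_1-j)^2+K\sum_{l>1}x_l^2$ with $K\ge1$. Let $\bar x$ minimize $q$ on the nonempty compact set $\{w=0,\ q\le j^2\}$. Since $w<0$ near $\zeta_j$, we have $\bar x_1\ne j$ when $K$ is large. So $\partial_1q(\bar x)\ne0$. For large $\gamma$, the function
$$\phi=\exp\big(-\gamma(q-q(\bar x)+|x-\bar x|^2)\big)-1$$
satisfies $L\phi>0$ on a small closed ball about $\bar x$.

At boundary points of this ball where $\phi\ge0$ we have $q<q(\bar x)$, and hence $w<0$. For small $\eta>0$, the function $w+\eta\phi$ is therefore negative on the boundary and zero at $\bar x$. It has an interior maximum, where $L(-\eta\phi)\ge0$. This is a contradiction.

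(b) Put
$$q_l=(l-x_1)_+(l-x_2)_+,\qquad \zeta_j=(j-1)(e_1+e_2)\qquad(1\le l,j\le m).$$
The matrix $(q_l(\zeta_j))$ is triangular with unit diagonal. So there are linear combinations $v_1,\dots,v_m$ of the $q_l$ that satisfy (O1). Let $v_0=K\sum q_l$, with $K$ so large that each $v_0\pm mv_j$ is a nonnegative combination of the $q_l$. These functions are separately convex. Mollifying and adding $\eta|x|^2$ gives (O2).

In the $(x_1,x_2)$-plane consider, for $j=0,\dots,m-1$, the segments
$$[j-1,j+1]\times\{j\},\qquad \{j+1\}\times[j-1,j+1].\tag{4.3}$$
Every $q_l$ is affine on each of them. The first has midpoint $0$, and the midpoint of each later one is an endpoint of its predecessor. Let $D$ be an open ball containing them all.

A solution $w$ is convex on each segment. Otherwise there would be an affine function exceeding $w$ at the ends of a subsegment but not at some interior point. Subtract it from $w$, add a small multiple of the square of the coordinate along the segment, and subtract a large multiple of the squared distance to its line. The result has an interior maximum in a thin cylinder, contrary to (b).

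So if $w\le v_0$ with equality at the midpoint of a segment (4.3), then equality holds at both ends. Induction gives (O3). □

In the next three lemmas we assume that **no limit of (S) at a point of $U$ is an obstruction**.

**Lemma 4.5.** *For each $x_0\in U$ and each $(r,p)$ there is a quadratic form $A$ on $V(x_0)$ such that $(x_0,r,p,M)$ satisfies (S) if and only if $M|_{V(x_0)}\ge A$.*

**Proof.** Let $\mathcal C$ be the closed convex set of these matrices $M$. The substitution $f(x_0+\lambda x)=r+\lambda p\cdot x+\lambda^2w$ shows that $D^2w\in\mathcal C$ is a limit of (S). For $M_0\in\mathcal C$, the further substitution $w=\frac12M_0(x,x)+\varepsilon v$, with $\varepsilon\to0$, replaces $\mathcal C$ by its tangent cone at $M_0$.

Call a closed convex cone $\mathcal N\subseteq P$ *admissible* if the constraint "$\operatorname{tr}(aD^2w)\ge0$ for all $a\in\mathcal N$" is a limit of (S) at $x_0$. We have shown that the inner normal cones of $\mathcal C$ are admissible. The same substitution shows that exposed faces of admissible cones are admissible.

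Let $\mathcal N$ be admissible. An exposed ray spanned by a matrix of rank at least two would give, after a linear change of variables, an obstruction of type (a). So all exposed rays have rank one. By Straszewicz's theorem [16, Theorem 18.6], so do all extreme rays. Thus $\mathcal N$ is generated by the matrices $\xi\otimes\xi$ with $\xi$ in the closed set $\Lambda=\{\xi:\xi\otimes\xi\in\mathcal N\}$.

Suppose that $\Lambda$ is not a subspace. Then two of its vectors span a plane $\Pi\not\subseteq\Lambda$. The lines in $\Lambda\cap\Pi$ form a proper closed subset of a projective line, with at least two points. The ends of a complementary arc give a basis $e_1,e_2\in\Lambda$ of $\Pi$ such that $\xi_1\xi_2\ge0$ on $\Lambda\cap\Pi$.

The members of $\mathcal N$ with range in $\Pi$ form an exposed face. Within that face, the functional $a\mapsto a_{12}$ exposes the cone generated by $e_1\otimes e_1$ and $e_2\otimes e_2$. This gives an obstruction of type (b). Hence $\Lambda$ is a subspace, and $\mathcal N$ consists of all members of $P$ with range in $\Lambda$.

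Finally, consider the convex cone of matrices $a$ for which $\operatorname{tr}(aM)$ is bounded below on $\mathcal C$. It contains every $a_i(x_0)$. Its members lie in $P$ and have range in $V(x_0)$, because $\mathcal C$ is stable under adding $P$ and under adding forms that vanish on $V(x_0)$. So a relative interior point $\bar a$ of this cone has range exactly $V(x_0)$.

By [16, Theorem 23.4 and Corollary 23.5.3], $\operatorname{tr}(\bar aM)$ attains its minimum over $\mathcal C$ at some $M_0$. For the normal cone at $M_0$ we then have $\Lambda=V(x_0)$. Hence $\mathcal C\subseteq\{M:(M-M_0)|_{V(x_0)}\ge0\}$. The two stability properties give the reverse inclusion. □

By Lemma 3.5, the matrix of $A$ in a smooth frame satisfies (3.4) on $U\cap\Omega_0$.

The remaining limits involve vector fields on $\mathbb R^k\times\mathbb R^{n-k}$ of the form
$$Y_\alpha=\Big(e_\alpha,\ \sum_\beta\kappa_{\alpha\beta}y_\beta\Big),\qquad\kappa_{\alpha\beta}\in\mathbb R^{n-k}.$$
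Suppose that $(D^2w(Y_\alpha,Y_\beta))\ge T(y,D_zw)$ is a limit, with $T$ continuous. Then the inequality between the upper left $l\times l$ blocks is also a limit. To see this, substitute $w=K\sum_{\alpha>l}y_\alpha^2+v$, let $K\to\infty$, and use Schur complements. We call this *passing to a block*.

For a field $S(y)$ of symmetric $2\times2$ matrices, write
$$\operatorname{curl}S=(\partial_2S_{11}-\partial_1S_{12},\ \partial_2S_{12}-\partial_1S_{22}).$$

**Lemma 4.6.** *If $S$ is linear in $y$ and $\operatorname{curl}S=(1,0)$, then the constraint $(D^2w(Y_\alpha,Y_\beta))_{\alpha,\beta\le2}\ge S(y)$ is not a limit of (S) at a point of $U$.*

**Proof.** Suppose it is. The matrix
$$R=\begin{pmatrix}y_1^2&y_1\\y_1&1\end{pmatrix}$$
has curl $(-1,0)$. So $S+R$ is the Hessian in $(y_1,y_2)$ of a polynomial $\phi(y)$. The substitution $w=\phi+\varepsilon v$ gives $R/\varepsilon+(D^2v(Y_\alpha,Y_\beta))\ge0$. Since $R\ge0$ has kernel spanned by $(1,-y_1)$, the limit as $\varepsilon\to0$ is
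$$Lv:=D^2v(\xi,\xi)\ge0,\qquad \xi=Y_1-y_1Y_2 .$$

Put $s=y_1$ and $t=y_2+y_1^2/2$, so that $\xi s=1$ and $\xi t=0$. The vector $\xi z$ is polynomial in $y$. Integration in $s$ gives a polynomial map $\pi(y)$ with $\xi\pi=\xi z$ and $\pi(0)=0$.

In the global coordinates $(s,t,y_3,\dots,y_k,z-\pi(y))$ we have $\xi=\partial_s$. So $L$ has principal part $\partial_s^2$. Since $Ls=0$ and $Lt=1$, it acts on functions of $(s,t)$ as $\partial_s^2+\partial_t$. This is an obstruction of type (a). □

**Lemma 4.7.** *The distribution $V$ is involutive on $U\cap\Omega_0$. In local coordinates with $V=\mathbb R^k\times\{0\}$, the system has the form (3.2).*

**Proof.** We may assume $k<n$. Take coordinates centred at a point of $U\cap\Omega_0$ with $V(0)=\mathbb R^k\times\{0\}$. Then $V$ has a frame $X_\alpha=(e_\alpha,g_\alpha(x))$ with $g_\alpha(0)=0$. Put $\kappa_{\alpha\beta}=\partial_{y_\beta}g_\alpha(0)$.

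Call the coordinates *adapted* if $\kappa_{\alpha\beta}=-\kappa_{\beta\alpha}$. This can be arranged by replacing $z$ with $z-\frac12\sum\kappa_{\alpha\beta}y_\alpha y_\beta$. In adapted coordinates, $[X_\alpha,X_\beta](0)=(0,-2\kappa_{\alpha\beta})$.

By Lemma 4.5 the system reads $(D^2f(X_\alpha,X_\beta))\ge A(x,f,D_yf,D_zf)$. Fix $r\in\mathbb R$ and $p\in\mathbb R^k$, and substitute $f(\Delta_\lambda x)=r+\lambda p\cdot y+\lambda^2w$. We have $D_zf=D_zw$ and $\lambda^{-1}g_\alpha(\Delta_\lambda x)\to\sum_\beta\kappa_{\alpha\beta}y_\beta$. So the limit is
$$(D^2w(Y_\alpha,Y_\beta))\ge\hat A(D_zw),\qquad \hat A(q)=A(0,r,p,q).$$
Let $\hat A$ have derivative $\Gamma$ at a point $q_0$. The substitution $w=q_0\cdot z+\frac12\hat A(q_0)(y,y)+\varepsilon v$ gives the further limit
$$(D^2v(Y_\alpha,Y_\beta))\ge(\Gamma_{\alpha\beta}\cdot D_zv).\tag{4.4}$$

Suppose that the Lipschitz function $\hat A$ is not constant. Choose $q_0$ with $\Gamma\ne0$, and make a linear change of $y$ so that $\Gamma_{11}\ne0$. Pass to the $1\times1$ block. Since $\kappa_{11}=0$, we have $D^2v(Y_1,Y_1)=Y_1Y_1v$. In the coordinates $(y,\,z-y_1\sum_\beta\kappa_{1\beta}y_\beta)$ the constraint becomes $\partial_1^2v-\Gamma_{11}\cdot D_zv\ge0$. After a linear change of variables this is an obstruction of type (a). Hence $\hat A$ is constant and $\Gamma=0$.

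Suppose next that $\kappa\ne0$. After relabelling, the first component $c$ of $\kappa_{12}$ is nonzero. Pass to the $2\times2$ block in (4.4). The matrix $N=(D^2(y_1z_1)(Y_\alpha,Y_\beta))_{\alpha,\beta\le2}$ has entries
$$N_{11}=2Y_1z_1,\qquad N_{12}=Y_2z_1,\qquad N_{22}=0 .$$
It is linear in $y$, with $\operatorname{curl}N=(3c,0)$. The substitution $v=w-y_1z_1/(3c)$ now contradicts Lemma 4.6.

Thus $\kappa=0$, and $V$ is involutive. Coordinates in which $V=\mathbb R^k\times\{0\}$ are, after translation, adapted at each of their points. The constancy of $\hat A$ therefore gives (3.2). □

**Proof of Theorem 4.1 (i).** Suppose that $F(U)$ has a generator with $\dim H<\infty$ or $\operatorname{vc}H<\infty$. By Proposition 4.3, Lemmas 4.5 to 4.7 apply. It remains to prove the symmetry of (3.3).

Fix a leaf and a point $(y_0,r,p)$ at which the restriction of $A$ to that leaf is differentiable. By Rademacher's theorem, almost every point qualifies. Translate so that the base point is $0$, and put $A_0=A(0,0,r,p)$. Substitute
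$$f(\Delta_\lambda x)=r+\lambda p\cdot y+\tfrac12\lambda^2A_0(y,y)+\lambda^3w .$$
The left side of (3.2) becomes $A_0+\lambda D_y^2w$. By (3.4), the dependence of the right side on $z$ contributes $O(\lambda^2)$. So the right side is $A_0+\lambda S(y)+o(\lambda)$, where $S_{\alpha\beta}(y)=\sum_\gamma A_{\alpha\beta;\gamma}y_\gamma$. Hence $D^2_yw\ge S(y)$ is a limit.

Suppose that (3.3) is not symmetric. By polarization, there are $\xi,\eta\in\mathbb R^k$ for which the linear form
$$\omega(\zeta)=S(\eta)(\zeta,\xi)-S(\xi)(\zeta,\eta)$$
has $\omega(\xi)\ne0$. Scale $\eta$ so that $\omega(\xi)=1$. Adding a multiple of $\xi$ to $\eta$ does not change $\omega$, so we can also arrange $\omega(\eta)=0$. In a basis beginning with $\xi,\eta$, the upper left $2\times2$ block of $S$ has curl $(1,0)$. Passing to this block contradicts Lemma 4.6 with $\kappa=0$. □

## 5. Generators for Flat Systems

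Let (S) be flat near $x_0$, and centre the coordinates of Definition 3.1 at $x_0$. By Lemma 3.5 there is $C\ge1$ such that, over a closed coordinate cube,
$$|A(x,r,p)-A(x,r',p')|\le C(|r-r'|+|p-p'|).$$
Let $U=B\times B'$ be a product of balls about the origin, with closure inside the cube. We require the radius $\rho$ of $B$ to satisfy $8C\rho\le1$.

For fixed $z$, the symmetry of (3.3) says that the Lipschitz vector fields
$$\partial_{y_\gamma}+p_\gamma\partial_r+\sum_\alpha A_{\alpha\gamma}\partial_{p_\alpha}$$
have brackets that vanish almost everywhere. Locally Lipschitz fields with this property have commuting flows [15]. Since $A$ has linear growth, the flows exist as long as $y$ stays in the cube. Thus the equation
$$D^2h=A(y,z,h,Dh)$$
has a unique solution in $C^2(\overline B)$ with any prescribed value and gradient at any given point. We call these functions *leaf solutions*. Let $u(y,z;\theta)$ be the one with data $\theta=(r,p)$ at $y=0$. By (3.4) and Gronwall's inequality, $u$ is Lipschitz in all variables for bounded $\theta$.

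Let $v$ be a multiple of the difference of two leaf solutions on one leaf. Then $|D^2v|\le C(|v|+|Dv|)$. Gronwall's inequality along segments gives, for any $y_0\in B$,
$$|v|+|Dv|\le2J,\quad |D^2v|\le2CJ\quad\text{on }B,\qquad J=|v(y_0)|+|Dv(y_0)|.\tag{5.1}$$
Taylor's formula has two consequences. First,
$$u(y,z;r-s,p)\le u(y,z;r,p)-s/2\qquad(s\ge0).\tag{5.2}$$
Second, evaluation along the ray in the direction $Dv(y_0)$ gives the following.

(∗) If $v\le M$ on a ball of radius $\tau$ about $y_0$ contained in $B$, and $v(y_0)\ge-M$, then $J$ is bounded in terms of $M$ and $\tau$.

**Lemma 5.1.** *For $f\in F(U)$ and $(y_0,z)\in U$ there is a leaf solution $h\le f(\cdot,z)$ with $h(y_0)=f(y_0,z)$.*

**Proof.** We suppress $z$ and put $g=f(\cdot,z)$. Adding to a test function a large multiple of the squared distance to the leaf shows that $g$ solves $D^2g\ge A(y,g,Dg)$.

Suppose first that $g$ is smooth, and that $D^2g\ge A(y,g,Dg)+\eta\,\mathrm{Id}$, with $\eta>0$, on a closed concentric ball $B_1\subset B$ containing $y_0$. Let $h$ be the leaf solution with the value and gradient of $g$ at $y_0$. Then $v=g-h$ satisfies
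$$D^2v\ge(\eta-C|v|-C|Dv|)\,\mathrm{Id}.$$
The field $W=C\,Dv/(|Dv|+\eta/C)$ satisfies $|W|\le C$ and $W\cdot Dv\ge C|Dv|-\eta$. Extend it continuously to $\mathbb R^k$ with the same bound.

For $y_1\in B_1$ there is a curve with
$$y''=|y'|^2W(y),\qquad y(0)=y_0,\quad y(1)=y_1,\quad |y'|\le4\rho .$$
This follows from Schauder's theorem. Indeed, on curves with $|y'|\le4\rho$ the right side has norm at most $16C\rho^2\le2\rho$, and $|y_1-y_0|\le2\rho$.

We have $|y|\le5\rho$, so $(|y|^2)''=2|y'|^2(1+y\cdot W)\ge0$, and the curve stays in $B_1$. The function $\phi(t)=v(y(t))$ satisfies
$$\phi''\ge-C|y'|^2|\phi|\ge-|\phi|,\qquad\phi(0)=\phi'(0)=0 .$$
So $\phi''+q\phi\ge0$ with $|q|\le1$. By Sturm comparison, the Cauchy kernel of this operator is nonnegative on intervals shorter than $\pi$. Hence $\phi(1)\ge0$, and $h\le g$ on $B_1$.

For general $g$, consider the sup-convolution $g^\varepsilon(y)=\max_{y'\in\overline B}\big(g(y')-|y-y'|^2/2\varepsilon\big)$. It is semiconvex and tends uniformly to $g$. On a smaller ball, for small $\varepsilon$, we have almost everywhere
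$$D^2g^\varepsilon\ge A(y',g(y'),Dg^\varepsilon),$$
where $y'$ is the maximizer. By uniform continuity, $|y-y'||Dg^\varepsilon|=|y-y'|^2/\varepsilon\to0$ uniformly. So (3.4) gives
$$D^2g^\varepsilon\ge A(y,g^\varepsilon,Dg^\varepsilon)-o(1)\,\mathrm{Id}.$$
By semiconvexity this also holds in the sense of distributions. By Jensen's inequality and (3.4), mollification preserves it up to an arbitrarily small error. Adding $\eta|y|^2$ improves it by at least $\eta\,\mathrm{Id}$.

We thus obtain smooth strict solutions that approximate $g$ on balls exhausting $B$. Their supporting leaf solutions at $y_0$ have bounded data by (∗), applied after subtracting $u(\cdot;0)$. A limit of them is the required $h$. □

**Proof of Theorem 4.1 (ii).** *The generator.* Let $H$ consist of the functions
$$h(y,z)=u\big(y,z;\ r-K|z-z_0|,\ p\big),\qquad (r,p)\in\mathbb R^{k+1},\quad z_0\in\overline{B'},\quad K\ge0.\tag{5.3}$$
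They are Lipschitz and satisfy (3.2) with equality on every leaf. So $H\subseteq F(U)$.

Let $f\in F(U)$ and $(y_0,z_0)\in U$, and let $(r,p)$ be the data of the leaf solution in Lemma 5.1. Fix $\eta>0$. By (5.2) and uniform continuity, the member of $H$ with parameters $(r-\eta,p,z_0,K)$ lies below $f$ when $K$ is large. Its value at $(y_0,z_0)$ tends to $f(y_0,z_0)$ as $\eta\to0$. Hence $H$ is a generator.

*Its dimension.* Let $h_\nu\in H$ converge in $\mathrm{USC}(U)$ to $h\not\equiv-\infty$. The $h_\nu$ are locally uniformly bounded above, and they are bounded along some sequence $(y_\nu,z_\nu)$ that converges in $U$. By (∗) and (5.1), the quantities $p_\nu$ and $r_\nu-K_\nu|z_\nu-z_{0\nu}|$ are bounded.

Now $h_\nu(0,z)=r_\nu-K_\nu|z-z_{0\nu}|$. Move $z$ from $z_\nu$ towards $z_{0\nu}$, stopping at $z_{0\nu}$ or after a fixed small distance. The local upper bound shows that $K_\nu|z_\nu-z_{0\nu}|$ is bounded. Hence so is $r_\nu$.

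Pass to a subsequence. If $K_\nu$ converges, then $h\in H$. If $K_\nu\to\infty$, then by (5.2) $h$ is a leaf solution on one leaf and is $-\infty$ elsewhere.

So $\overline H$ is covered by the point $-\infty$ and countably many compact sets of two kinds. Those of the first kind are images of compact subsets of $\mathbb R^{n+2}$ under maps that are Lipschitz for the uniform norm. Those of the second kind are homeomorphic to compact subsets of $\mathbb R^{n+1}$. Covering dimension is at most Hausdorff dimension and obeys the countable closed sum theorem [9, Chapters VII and III]. Hence $\dim H\le n+2$.

*The linear structure.* Fix $z$ and suppress it. Lemma 5.1 at $y_0=0$, applied to a convex combination of two functions $u(\cdot;\theta)$, shows that $u(y;\theta)$ is convex in $\theta$. Choose $\theta_0$ at which it is differentiable in $\theta$ for all $y$ in a countable dense set. Put $h_0=u(\cdot;\theta_0)$ and
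$$v_{\varepsilon,\eta}=\big(u(\cdot;\theta_0+\varepsilon\eta)-h_0\big)/\varepsilon,\qquad\eta\in\mathbb R^{k+1}.$$
By (5.1), these functions are bounded in $C^2$ for bounded $\eta$, and they are Lipschitz in $\eta$ uniformly in $\varepsilon$. As $\varepsilon\to0$ they therefore converge in $C^1(\overline B)$, locally uniformly in $\eta$, to $\sum_{\alpha=0}^k\eta_\alpha\varphi_\alpha$, where $\varphi_\alpha\in C^{1,1}$.

At the origin, $\varphi_0,\varphi_1,\dots,\varphi_k$ have the values and gradients of $1,y_1,\dots,y_k$. Their second derivatives are bounded by $2C$. If $\rho$ is small in terms of $C$ and $k$, then $\varphi_0>0$, and $\psi=(\varphi_1,\dots,\varphi_k)/\varphi_0$ satisfies $|D\psi-\mathrm{Id}|\le1/2$. So $\psi$ is a $C^{1,1}$ diffeomorphism onto its image.

Let $f\in F(U)$ and $y_0\in B$. Lemma 5.1, applied to $h_0+\varepsilon(f-h_0)$, gives $\eta_\varepsilon$ with $v_{\varepsilon,\eta_\varepsilon}\le f-h_0$ and equality at $y_0$. By (∗) and (5.1), $\eta_\varepsilon$ is bounded. In the limit we obtain an affine function of $\psi$ that minorizes $(f-h_0)/\varphi_0$ and equals it at $y_0$. The supremum of these affine functions is the $G$ in (4.1).

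If all $d_i$ vanish, then $F(U)$ is a cone, and we use $h_0+\varepsilon f$ instead. If all $c_i$ vanish, then $u(\cdot;r,p)=u(\cdot;0,p)+r$, so $\varphi_0=1$. □

**Remark 5.2.** If all $d_i$ vanish, the generator (5.3) is a conic set. The solvability theorem [19, Theorem 4.1] then applies, with support sets described by $n+2$ parameters.

Not every convex $G$ need occur in (4.1). In Example 3.3, both $f$ and $-f$ are solutions on a ball only when $f$ is constant.

## 6. The Classification in Special Cases

### 6.1. Translation invariant cones

For translation invariant classes, no differential system has to be given in advance. Suppose that each open $W\subseteq\mathbb R^n$ is assigned a convex cone $\mathcal G(W)$ of continuous functions, with the following properties.

1. $\mathcal G(W)$ contains the affine functions and is closed under finite maxima and locally uniform limits.
2. Restrictions of members are members, and a function that is a member near each point is a member.
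3. The assignment commutes with translations.

**Theorem 6.1.** *Let $\mathcal G$ be as above, let $U$ be a nonempty bounded open convex set, and let $F$ consist of the uniformly continuous members of $\mathcal G(U)$. The following statements are equivalent:*

(i) *$F$ has a generator with $\dim H<\infty$ or $\operatorname{vc}H<\infty$.*

(ii) *For some subspace $V$, the members of $\mathcal G$ are exactly the continuous functions that are convex on all segments parallel to $V$.*

(iii) *For some subspace $V$, the class $F$ is generated by*
$$H_V=\{a\operatorname{dist}(x,V)^2+p\cdot x+c:\ a\le0,\ p\in\mathbb R^n,\ c\in\mathbb R\}.$$

The cases $V=\mathbb R^n$ and $V=\{0\}$ correspond to Examples 3.2 and 3.4 of [19]. Under these axioms, those two examples and their hybrids are the only possibilities.

**Proof.** (i) ⇒ (ii). By Dini's theorem, a continuous function that is locally a supremum of members is a member. Let $\mathcal C$ be the set of matrices whose quadratic forms belong to $\mathcal G(\mathbb R^n)$. It is a closed convex cone containing $P$.

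We claim that a smooth $f$ is a member if and only if $D^2f\in\mathcal C$ everywhere. If $D^2f\in\mathcal C$, then on small balls $f+\eta|x|^2$ is a supremum of quadratics with Hessians $D^2f(x')$. So it is a member, and we let $\eta\to0$. Conversely, let $f$ be a member and fix $x_0$. On small balls, the quadratic with Hessian $D^2f(x_0)+\eta\,\mathrm{Id}$ is a supremum of translates of $f$ plus affine functions. Hence $D^2f(x_0)\in\mathcal C$.

If $\mathcal C=\mathbb S^n$, then (ii) holds with $V=\{0\}$. Otherwise consider the system $\operatorname{tr}(aD^2f)\ge0$, where $a$ ranges over the elements of trace one in the dual cone of $\mathcal C$. Its continuous solutions, like $\mathcal G$, form a local, closed, translation invariant convex cone. In either class, a function is a member if and only if its mollifications are. So the two classes coincide.

Condition (3.1) holds trivially. Proposition 4.3 and Lemma 4.5 give $\mathcal C=\{M:M|_V\ge A\}$, and $A=0$ because $\mathcal C$ is a cone. Mollification now gives (ii).

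(ii) ⇒ (iii). Clearly $H_V\subseteq F$. Given $f\in F$ and $x_0\in U$, take an affine function $l$ that supports $f$ at $x_0$ on $U\cap(x_0+V)$. Let $\eta>0$. By compactness of $\overline U$, we have $l-\eta-K\operatorname{dist}(x-x_0,V)^2\le f$ for large $K$.

(iii) ⇒ (i). The set $H_V$ lies in a vector space of dimension at most $n+2$. □

### 6.2. Directional and horizontal convexity

**Corollary 6.2.** *For the uniformly continuous members of each class below, every generator has $\dim H=\operatorname{vc}H=\infty$.*

(a) *Subharmonic functions in dimension at least two, and plurisubharmonic functions, on a nonempty bounded open set.*

(b) *Functions on a nonempty bounded open set that are convex in the directions of a closed set $\Lambda=\mathbb R\Lambda\neq\emptyset$, when $\Lambda$ is not a subspace.*

(c) *Solutions of $(\sum\xi_\alpha X_\alpha)^2f\ge0$ for all unit $\xi\in\mathbb R^k$, where $X_1,\dots,X_k$ are independent smooth vector fields, on a sufficiently small neighbourhood of a point at which some bracket leaves their span.*

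**Proof.** In (a) and (b), the cone of admissible Hessians is not of the form $\{M:M|_V\ge0\}$. In (c), $V$ is not involutive. Theorem 4.1 (i) applies in each case. □

Part (c) includes horizontal convexity on every Carnot group of step at least two.

## 7. An Application to the Calculus of Variations

A continuous function $f$ on $\mathbb R^{N\times n}$ is *quasiconvex* in the sense of Morrey if $f(X)\le\int f(X+D\phi)$ for every matrix $X$ and every smooth map $\phi$ on the unit torus. Polyconvex functions are quasiconvex, and quasiconvex functions are rank-one convex [4].

The finite polyconvex functions are generated by a finite-dimensional space, namely the affine functions of the minors. Quasiconvexity is in general not a local condition [10], so Theorem 4.1 does not cover it. Proposition 2.3 still applies.

**Theorem 7.1.** *Let $N,n\ge2$. Let $F$ be a convex set of finite rank-one convex functions on $\mathbb R^{N\times n}$ that contains all quasiconvex functions. Then $\dim H=\operatorname{vc}H=\infty$ for every generator $H$ of $F$.*

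**Proof.** Following Šverák [21] (see also [14]), we first approximate the functions $q_l$ of Lemma 4.4 by quasiconvex functions.

For $X\in\mathbb S^2$, let $g(X)=\det X$ if $X$ is positive definite, and $g(X)=0$ otherwise. Šverák's theorem states that $g(X)\le\int g(X+D^2\psi)$ for smooth periodic $\psi$. Write $X^s$ and $X^a$ for the symmetric and antisymmetric parts of $X\in\mathbb R^{2\times2}$. For $\eta>0$ put
$$G_l(X)=g(l\,\mathrm{Id}-X^s)+\eta|X|^2+K|X^a|^2 .$$

Let $X$ be symmetric and let $\phi$ be periodic. The Helmholtz decomposition gives $D\phi=D^2\psi+R$, with $\int|R|^2=2\int|(D\phi)^a|^2$. Put $Z=X+D\phi$. Since $|g(X')-g(X'')|\le C(|X'|+|X''|)|X'-X''|$, we have
$$g(l\,\mathrm{Id}-Z^s)\ge g(l\,\mathrm{Id}-X-D^2\psi)-\eta(1+|Z|^2)-C_{l,\eta}|R|^2 .$$
For $K\ge2C_{l,\eta}$ it follows that $\int G_l(X+D\phi)\ge g(l\,\mathrm{Id}-X)-\eta$.

The infimum of this integral over $\phi$ defines a quasiconvex function $Q_l\le G_l$, the quasiconvex envelope [4, Chapter 6]. At $X=\operatorname{diag}(x_1,x_2)$ we therefore have
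$$|Q_l(X)-q_l(x_1,x_2)|\le\eta(1+|X|^2).$$
As a function of the upper left $2\times2$ block, $Q_l$ is quasiconvex on $\mathbb R^{N\times n}$. We identify the $(x_1,x_2)$-plane with the matrices whose only nonzero entries are on the diagonal of this block.

Take $v_j$ and $\zeta_j$ from the proof of Lemma 4.4 (b). For $t\in[-1,1]^m$ we have $v_0+\sum t_jv_j=\sum\lambda_l(t)q_l$, where the $\lambda_l$ are affine and nonnegative. Put
$$f_t=\sum\lambda_l(t)Q_l,\qquad x_0=0,\qquad K_j=\{\zeta_j\},\qquad\varepsilon=1,\qquad\delta=\eta .$$
Condition (A) holds for small $\eta$.

Let $f\in F$ satisfy $f\le f_0$ and $f(0)\ge f_0(0)-\eta$. The segments (4.3) have rank-one directions, so $e=v_0-f$ is concave on each of them. On these segments $e\ge-C\eta$, and $e(0)\le C\eta$, where $C$ depends only on $m$. The value of $e$ at an endpoint is therefore at most twice its value at the midpoint, plus $C\eta$. By induction, $e(\zeta_j)=O(\eta)$. So (B) holds for small $\eta$, and Proposition 2.3 completes the proof. □

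## 8. Conclusion and Open Questions

For the systems of Section 3, away from the points where the rank changes, a finite-dimensional Minkowski duality exists locally exactly in the flat case. It never needs more than $n+2$ parameters, and it forces ordinary convexity on each leaf after a change of variables and values. The following questions are not settled here.

1. What is the classification when first order inequalities are allowed as well? The increasing convex-along-rays functions of [19] show that finite-dimensional generators can survive such conditions.
2. Suppose that locality is dropped from Theorem 6.1 and invariance under dilations is added. Must a class with a finite-dimensional generator be generated by polynomials of bounded degree, as the polyconvex functions are?
3. When do the local generators of a flat system combine into a global one? Can they always be chosen with finite Vapnik–Chervonenkis dimension?
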